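# Exact Bethe Duality for Marginal MAP on Loopy Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal MAP asks for the most probable configuration of some variables of a graphical model after the others are summed out. Liu and Ihler (2013) expressed it as a variational problem whose constraints and conditional entropy both involve the joint distribution of all variables. We give an exact dual that keeps no joint distribution on the max variables. These need only be locally consistent, and the conditional entropy becomes the entropy of the sum variables minus one mutual information per factor. The identity holds for arbitrary potentials when no cycle meets a max node, for attractive potentials on arbitrary graphs, and for tree-like combinations of the two. The original theorem is the case of a single factor.

For attractive models of any arity and any number of states, we prove a second identity that is entirely local: on every graph, the optimum of the truncated Bethe free energy equals the largest Bethe value obtained by clamping the max variables. Every fractional point can be decoded without loss. Finally, we show that our conditions on graphs, potentials and entropy weights are sharp.

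## 1. Introduction

Variational methods turn inference in graphical models into optimization over marginal distributions. An exact dual form is usually as hard as the query it represents, so algorithms work with local approximations of its constraints and entropy. For the two classical tasks, much is known about when this loses nothing. The Bethe free energy is exact for *sum-inference* on trees, and the local linear program is exact for *max-inference* on trees and on attractive models.

Much less is known for *marginal MAP*, which sums over a set $A$ of variables and maximizes over the remaining set $B$. The main theorem of Liu and Ihler (2013) gives an exact dual over the marginal polytope, with the conditional entropy $H_{A|B}$ as its entropy term. Their most successful algorithms optimize a local surrogate, the truncated Bethe free energy. They prove the surrogate exact on a restricted family of trees, called $A$-$B$ trees. They also certify its optimum when the sum part is a tree and the optimum happens to be integral. Optimality conditions for loopy sum parts are left open.

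**Contributions.** We strengthen the duality theorem by removing the joint distribution of the max variables from both the constraints and the entropy (Theorem 1). The size of the new dual is governed by the sum part alone, even when the whole graph has unbounded treewidth. It follows that the truncated Bethe free energy is exact on all trees, and on all attractive models whose sum part is a forest.

For attractive models with loopy sum parts, we prove that the truncated Bethe free energy solves the maximization exactly, leaving only the Bethe error of the summation (Theorem 5). This gives an optimality guarantee with no tree or integrality assumption. Theorem 8 gives converses.

**Related Work.** The closest exact dual is that of Liu and Ihler (2012) for decision networks. For marginal MAP it replaces $H_{A|B}$ by $H-\sum_{i\in B}H_i$, and keeps the full marginal polytope and joint entropy. On trees with no edge between max nodes it coincides with the truncated Bethe free energy, so that case of our result is implicit there. Ping et al. (2015) give convex local duals that are upper bounds. Other approaches include search (Marinescu et al., 2018) and approximation schemes for bounded treewidth (de Campos, 2011).

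For attractive models, Ruozzi (2012) proved that the Bethe partition function is a lower bound, using the graph covers of Vontobel (2013). Our proof of Theorem 5 builds on both works. Weller and Jebara (2014) proved a convexity property that gives Theorem 5(i) for binary pairwise models with one max node, and deduced that clamping improves the Bethe bound. Weller and Domke (2016) proved multi-label clamping results for the mean field and tree-reweighted bounds. We obtain the Bethe clamping inequality for all attractive factor graphs. We also use variable splitting, as in mini-bucket methods (Dechter and Rish, 2003), and the variable-by-variable Gumbel identity of Hazan and Jaakkola (2012).

Section 2 sets up notation. Section 3 proves the new dual, Section 4 treats the Bethe free energy, and Section 5 gives the converses. Section 6 concludes, and the appendices contain the longer proofs.

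## 2. Background

### 2.1 Graphical Models

Each variable $x_i$, $i\in V$, takes values in a finite set $\mathcal X_i$ with at least two states. A model is
$$p(x)\propto e^{\theta(x)},\qquad \theta(x)=\sum_{\alpha\in\mathcal I}\theta_\alpha(x_\alpha),$$
where $\mathcal I$ is a finite list of subsets of $V$, possibly with repetitions, and each $\theta_\alpha$ is real valued. Variable $i$ lies in $d_i\ge1$ factors. Cycles and forests always refer to the factor graph, which joins each factor to its variables.

The *local polytope* $\mathbb L$ consists of the families $\tau=(\tau_\alpha,\tau_i)$ of distributions in which $\tau_\alpha$ has marginal $\tau_i$ for every $i\in\alpha$. We write $\langle\theta,\tau\rangle=\sum_\alpha\mathbb E_{\tau_\alpha}\theta_\alpha$ and $H_i=H(\tau_i)$.

### 2.2 Max-Inference and Rounding

A *rounding* is a family of random states $R_i(\mu)\in\mathcal X_i$ on one probability space, indexed by the variables $i$ and the distributions $\mu$ on $\mathcal X_i$, such that $R_i(\mu)$ has law $\mu$. It *carries $\theta$ to $\theta'$* if, for every factor $\alpha$ and every distribution $\sigma$ on $\mathcal X_\alpha$ with marginals $\sigma_i$,
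$$\mathbb E_\sigma\theta_\alpha\le\mathbb E\,\theta'_\alpha\big((R_i(\sigma_i))_{i\in\alpha}\big).\tag{1}$$

Suppose the states of each variable are totally ordered. A function $f$ is *supermodular* if $f(x)+f(x')\le f(x\wedge x')+f(x\vee x')$. All unary functions are supermodular. *Threshold rounding* draws a single uniform $U\in(0,1)$ and sets
$$R_i(\mu)=\min\{a:\mu(x_i\le a)\ge U\}.$$
The rearrangement inequality of Lorentz (1953) and Tchen (1980) states that threshold rounding satisfies (1) with $\theta'_\alpha=\theta_\alpha$ whenever $\theta_\alpha$ is supermodular.

### 2.3 Marginal MAP Problems

Split $V$ into sum nodes $A$ and max nodes $B$, and put $\alpha_A=\alpha\cap A$ and $\alpha_B=\alpha\cap B$. The *sum part* is the factor graph with the max nodes deleted. The problem is
$$\Phi_{AB}(\theta)=\max_{x_B}Q(x_B;\theta),\qquad Q(x_B;\theta)=\log\sum_{x_A}e^{\theta(x)}.$$
The duality theorem of Liu and Ihler (2013) says that every joint distribution $q$ satisfies
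$$F_{mix}(q,\theta):=\mathbb E_q\theta+H_q(x_A\mid x_B)\ \le\ \mathbb E_qQ(x_B;\theta)\ \le\ \Phi_{AB}(\theta).\tag{2}$$
The first gap is the conditional KL divergence between $q(x_A|x_B)$ and $p(x_A|x_B)$. Hence $\Phi_{AB}=\max_qF_{mix}$, attained by clamping $p$ at an optimal $x_B$. They write this maximum over the marginal polytope, representing each of its points by the maximum entropy distribution.

## 3. A Local Dual Representation for Marginal MAP

This section contains our main result. Let $\mathbb L_A$ consist of the points $\tau\in\mathbb L$ together with a distribution $\tau_A$ on $\mathcal X_A$ that agrees with every $\tau_\alpha$ on $\alpha_A$. Let $I_\alpha(\tau)$ be the mutual information between $x_{\alpha_A}$ and $x_{\alpha_B}$ under $\tau_\alpha$. Define
$$F_{loc}(\tau,\theta)=\langle\theta,\tau\rangle+H(\tau_A)-\sum_\alpha I_\alpha(\tau),\qquad \Phi_{loc}(\theta)=\max_{\tau\in\mathbb L_A}F_{loc}(\tau,\theta).$$

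**Definition 3.1.** A group of factors is *simple* if no max node belongs to two of them. It is *attractive* if the states of its variables can be totally ordered so that all its potentials are supermodular. A model is *admissible* if its factors can be partitioned into groups $J_1,\dots,J_m$ such that

1. each group is simple or attractive, and
2. each group shares at most one variable with the union of the earlier groups.

Different groups may order a shared variable differently. A model is attractive if $\mathcal I$ itself is an attractive group.

**Theorem 1.** *Every model satisfies $\Phi_{AB}\le\Phi_{loc}$. If the model is admissible, then for every $\tau\in\mathbb L_A$ there is a joint distribution $q$ with*
$$q_i=\tau_i\quad(i\in V),\qquad F_{loc}(\tau,\theta)\le F_{mix}(q,\theta).\tag{3}$$
*Consequently*
$$\Phi_{AB}(\theta)=\max_{\tau\in\mathbb L_A}\Big\{\langle\theta,\tau\rangle+H(\tau_A)-\sum_\alpha I_\alpha(\tau)\Big\}.\tag{4}$$
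*At any maximizer, $(\tau_i)_{i\in B}$ are the marginals of a mixture of marginal MAP solutions. If the solution $x_B^*$ is unique, the maximizer is unique and consists of the marginals of $p$ clamped at $x_B^*$.*

The proof gives each factor a private copy of each of its max variables, and then merges the copies by rounding. We therefore first show that a rounding guarantee survives marginalization. For $S\subseteq V$, let $y=(y_{\alpha i})$ contain one state for every $\alpha$ and every $i\in\alpha\setminus S$, and put
$$\widetilde Q_S(y)=\log\sum_{x_S}\exp\sum_\alpha\theta_\alpha(x_{\alpha\cap S},y_\alpha),\qquad Q'_S(x_{V\setminus S})=\log\sum_{x_S}e^{\theta'(x)}.$$

**Lemma 2.** *Let $R$ carry $\theta$ to $\theta'$. Let $y$ have any joint law in which all copies of each $i\notin S$ have the same marginal $\mu_i$, and set $\hat x_i=R_i(\mu_i)$. Then $\mathbb E\,\widetilde Q_S(y)\le\mathbb E\,Q'_S(\hat x)$.*

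*Proof.* For $S=\emptyset$, sum (1) over the factors. Assume the claim for $S$, and let $y$ and $\hat x$ be as in the statement for $S\cup\{j\}$. Write $(y,a)$ for $y$ extended by giving every copy of $j$ the state $a$.

Fix a function $\gamma:\mathcal X_j\to\mathbb R$. Let $\xi(y)$ maximize $\widetilde Q_S(y,a)+\gamma(a)$ over $a$, and let $\mu_j$ be its law. The induction hypothesis applies to $(y,\xi(y))$. Also $\mathbb E\gamma(\xi)=\mathbb E\gamma(R_j(\mu_j))$. Therefore
$$\begin{aligned}\mathbb E\max_a\big[\widetilde Q_S(y,a)+\gamma(a)\big]&\le\mathbb E\big[Q'_S(\hat x,R_j(\mu_j))+\gamma(R_j(\mu_j))\big]\\&\le\mathbb E\max_a\big[Q'_S(\hat x,a)+\gamma(a)\big].\end{aligned}$$
The laws of $y$ and $\hat x$ do not depend on $\gamma$. Average the first and last expressions over independent, centered standard Gumbel variables $\gamma(a)$. The identity $\mathbb E_\gamma\max_a[f(a)+\gamma(a)]=\log\sum_ae^{f(a)}$ (Hazan and Jaakkola, 2012, Lemma 1) gives the claim for $S\cup\{j\}$. ∎

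*Proof of Theorem 1.* The marginals of $p$ clamped at $x_B$ have all $I_\alpha=0$ and $F_{loc}=Q(x_B;\theta)$. Thus $\Phi_{AB}\le\Phi_{loc}$. We prove (3) in three steps.

*1) One simple group.* For any model and any $\tau\in\mathbb L_A$, draw $x_A\sim\tau_A$. Given $x_A$, draw $y_\alpha\sim\tau_\alpha(\cdot\mid x_{\alpha_A})$ independently for each factor. Then $(x_{\alpha_A},y_\alpha)$ has law $\tau_\alpha$, and
$$I(x_A;y)=H(y)-\sum_\alpha H(y_\alpha\mid x_{\alpha_A})\le\sum_\alpha I_\alpha(\tau).$$
Applying (2) to the model with private copies, we get
$$F_{loc}(\tau,\theta)\le\mathbb E\sum_\alpha\theta_\alpha(x_{\alpha_A},y_\alpha)+H(x_A\mid y)\le\mathbb E\,\widetilde Q_A(y).\tag{5}$$
If $\mathcal I$ is simple, every max node has exactly one copy. The law $q$ of $(x_A,y)$ then satisfies (3), by the first inequality in (5).

*2) One attractive group.* Let $\hat x_B$ be the threshold rounding of $(\tau_i)_{i\in B}$. By (5) and Lemma 2, $F_{loc}(\tau,\theta)\le\mathbb E\,Q(\hat x_B;\theta)$. This remains true after adding arbitrary unary terms $h_i$, $i\in A$, because the model stays attractive.

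Let $K$ be the compact convex set of joint distributions whose $B$-marginal is the law of $\hat x_B$. By the equality case of (2), $\mathbb E\,Q(\hat x_B;\theta+h)=\max_{q\in K}F_{mix}(q,\theta+h)$. Hence
$$F_{loc}(\tau,\theta)\le\inf_h\max_{q\in K}\Big\{F_{mix}(q,\theta)+\sum_{i\in A}\langle h_i,q_i-\tau_i\rangle\Big\}.$$
Conditional entropy is continuous and concave in the joint distribution, so the minimax theorem lets us exchange the two operations. The inner infimum is then $-\infty$ unless $q_i=\tau_i$ for all $i\in A$. A maximizing $q$ satisfies (3).

*3) Several groups.* We use induction on $m$. Let $V_1$ be the variables of $J_1,\dots,J_{m-1}$, let $V_2$ be those of $J_m$, and put $S=V_1\cap V_2$. The restrictions $\tau^1,\tau^2$ of $\tau$ yield distributions $q^1,q^2$ satisfying (3) in the two submodels. Since $|S|\le1$, they agree on $S$. Join them into a distribution $q$ under which they are conditionally independent given $x_S$.

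Write $H_T$ for the entropy of the common marginal on $T\subseteq S$. Conditional independence and submodularity of entropy give
$$\begin{aligned}H(q)&=H(q^1)+H(q^2)-H_S,\\H(q_B)&\le H(q^1_{B\cap V_1})+H(q^2_{B\cap V_2})-H_{S\cap B},\\H(\tau_A)&\le H(\tau_{A\cap V_1})+H(\tau_{A\cap V_2})-H_{S\cap A}.\end{aligned}$$
As $|S|\le1$, we have $H_S-H_{S\cap B}=H_{S\cap A}$. Therefore
$$F_{loc}(\tau)\le F_{loc}(\tau^1)+F_{loc}(\tau^2)-H_{S\cap A}\le F_{mix}(q^1)+F_{mix}(q^2)-H_{S\cap A}\le F_{mix}(q).$$

This proves (3), and (4) follows from (2). If $\tau$ is a maximizer, then $\mathbb E_qQ=\Phi_{AB}$, so $q_B$ is supported on solutions. If $x_B^*$ is the only solution, the $\tau_i$ with $i\in B$ are point masses. The objective then equals $\Phi_{AB}-\mathrm{KL}(\tau_A\,\|\,p(\cdot|x_B^*))$, which determines $\tau$. ∎

| Dual | Joint distribution kept on | Entropy term | Exact for |
|---|---|---|---|
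| Liu and Ihler (2013) | $A\cup B$ | $H_{A\mid B}$ | all models |
| Liu and Ihler (2012) | $A\cup B$ | $H-\sum_{i\in B}H_i$ | all models |
| Theorem 1 | $A$ | $H_A-\sum_\alpha I_\alpha$ | all admissible factorizations |

*Table 1: Exact dual forms of marginal MAP.*

**Remark 1.** Every model becomes admissible once enough factors are merged. If all are merged into one, then $\mathbb L_A$ is the set of all joint distributions and $F_{loc}=F_{mix}$. Theorem 1 thus contains the original duality theorem, including its description of the optimizer.

**Remark 2.** The objective depends on $\tau_A$ only through its entropy and its marginals on the sets $\alpha_A$. We may therefore represent $\tau_A$ on a junction tree of the sum part alone. For example, take $n$ mutually non-adjacent sum nodes and $n$ max nodes, and join every other pair by an attractive edge. The treewidth is at least $n$. Yet (4) is a pairwise problem with $O(n^2)$ variables and constraints, for a fixed number of states.

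**Remark 3.** The objective is generally not concave, and we do not claim that it can always be maximized efficiently. Indeed, (4) covers trees with three states per variable, where marginal MAP is NP-hard (de Campos, 2013).

**Approximate Rounding.** For factorizations that are not admissible, rounding guarantees from max-inference still bound the error, with no additional entropy term.

**Theorem 3.** *Let $R$ carry $\theta$ to $\theta'$. For every split $V=A\cup B$ and every $\tau\in\mathbb L_A$, the states $\hat x_i=R_i(\tau_i)$ satisfy $F_{loc}(\tau,\theta)\le\mathbb E\,Q(\hat x_B;\theta')$. In particular,*
$$\Phi_{AB}(\theta)\le\Phi_{loc}(\theta)\le\Phi_{AB}(\theta').$$

*Proof.* Inequality (5) holds for every model. Combine it with Lemma 2. ∎

For example, Kleinberg and Tardos (2002) give a rounding on a common label set with $\Pr[R(\mu)\ne R(\nu)]\le\|\mu-\nu\|_1$. Any coupling of $\mu$ and $\nu$ disagrees with probability at least $\frac12\|\mu-\nu\|_1$. So if $\theta$ has arbitrary unary terms and Potts edges $-w_{ij}\mathbf 1(x_i\ne x_j)$ with $w_{ij}\ge0$, we may take $\theta'$ to be the same model with every $w_{ij}$ halved.

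## 4. Bethe Duality for Marginal MAP

We now make the sum part local as well. The truncated Bethe free energy of a factor graph is
$$F_{bethe}(\tau)=\langle\theta,\tau\rangle+\sum_\alpha\big[H(\tau_\alpha)-H(\tau_{\alpha_B})\big]+\sum_{i\in A}(1-d_i)H_i,\qquad\Phi_{bethe}=\max_{\tau\in\mathbb L}F_{bethe}(\tau).$$
For a pairwise model, let $E_A$ be the edges inside $A$, let $\partial_{AB}$ be the edges between $A$ and $B$, and let $I_{ij}$ be the mutual information of $\tau_{ij}$. Then $F_{bethe}$ is the case $\rho\equiv1$ of the family studied by Liu and Ihler (2013),
$$F_\rho(\tau)=\langle\theta,\tau\rangle+\sum_{i\in A}H_i-\sum_{(ij)\in E_A}I_{ij}-\sum_{(ij)\in\partial_{AB}}\rho_{ij}I_{ij}.\tag{6}$$

### 4.1 Tree-structured Sum Parts

**Corollary 4.** *If the model is admissible and its sum part is a forest, then $\Phi_{bethe}=\Phi_{AB}$. This includes every model on a forest, with any potentials and any split. It also includes every attractive model whose sum part is a forest.*

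*Proof.* When the sum part is a forest, every $\tau\in\mathbb L$ has a compatible $\tau_A$, and the largest possible $H(\tau_A)$ is $\sum_\alpha H(\tau_{\alpha_A})+\sum_{i\in A}(1-d_i)H_i$ (Wainwright and Jordan, 2008). With this choice $F_{loc}=F_{bethe}$, so $\Phi_{bethe}=\Phi_{loc}$ and Theorem 1 applies. A model on a forest is admissible: take the factors in breadth-first order, each as its own simple group. ∎

### 4.2 Loopy Sum Parts

Let $Q_{bethe}(x_B)$ be the maximum of $F_{bethe}$ over the $\tau\in\mathbb L$ whose max nodes are fixed at $x_B$. This is the ordinary Bethe approximation of the log-partition function $Q(x_B)$. The next theorem shows that for attractive models the duality persists when both sides are approximated.

**Theorem 5.** *Consider an attractive model on any factor graph, with any split $V=A\cup B$.*

*(i) For every $\tau\in\mathbb L$, the threshold rounding $\hat x_B$ of $(\tau_i)_{i\in B}$ satisfies*
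$$F_{bethe}(\tau)\le\mathbb E\,Q_{bethe}(\hat x_B)\le\mathbb E\,Q(\hat x_B).\tag{7}$$
*Consequently*
$$\max_{\tau\in\mathbb L}F_{bethe}(\tau)=\max_{x_B}Q_{bethe}(x_B).\tag{8}$$

*(ii) The function $Q_{bethe}$ is supermodular.*

*Proof (sketch; Appendix A has the full argument).* Counting configurations in graph covers and applying Ruozzi's inequality gives the weaker bound $F_{bethe}(\tau)\le\mathbb E\,Q(\hat x_B)$. This bound holds for all attractive models, so it may be applied to a large random cover of the given one. Averaging over the cover replaces $Q$ by $Q_{bethe}$. ∎

**Remark.** The configuration $\hat x_B$ takes at most $1+\sum_{i\in B}(|\mathcal X_i|-1)$ values. By (7), one of them scores at least $F_{bethe}(\tau)$. This applies to any locally consistent output of an algorithm, whether or not it is optimal.

### 4.3 Global Optimality Guarantees

**Corollary 6.** *Let the model be attractive, and suppose that deleting $S\subseteq A$ turns the sum part into a forest. Put $c=\sum_{i\in S}\log|\mathcal X_i|$. Then*
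$$\Phi_{bethe}\le\Phi_{AB}\le\Phi_{bethe}+c.$$
*If $\tau^*$ maximizes $F_{bethe}$, its threshold rounding almost surely maximizes $Q_{bethe}$ and satisfies $Q(\hat x_B)\ge\Phi_{AB}-c$.*

*Proof.* Applying (7) to deterministic max nodes gives $Q_{bethe}\le Q$. Applying it to $\tau^*$ and using (8) gives $Q_{bethe}(\hat x_B)=\Phi_{bethe}$ almost surely. Hence $\Phi_{bethe}\le Q(\hat x_B)\le\Phi_{AB}$.

Now take a solution $x_B^*$ and the most probable $x_S$ given $x_B^*$. Its conditional probability is at least $e^{-c}$. Let $\tau$ be the marginals of $p$ clamped at $(x_B^*,x_S)$. The Bethe entropy is exact on the remaining forest, so
$$\Phi_{bethe}\ge F_{bethe}(\tau)=\Phi_{AB}+\log p(x_S\mid x_B^*)\ge\Phi_{AB}-c.\qquad∎$$

The loss $c$ depends neither on the potentials nor on the cycles through max nodes. Weller and Jebara (2014) give a bound of this kind for sum-inference. Theorem 5 also extends their clamping inequality beyond binary pairwise models.

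**Corollary 7.** *Let $Z_{bethe}$ be the Bethe partition function of any attractive model, and let $Z_{bethe}(x_i)$ be that of the model with variable $i$ clamped at $x_i$. Then $Z_{bethe}\le\sum_{x_i}Z_{bethe}(x_i)$.*

*Proof.* Take $B=\{i\}$. The ordinary Bethe free energy equals $F_{bethe}(\tau)+H_i$. By (7), this is at most $\mathbb E_{\tau_i}\log Z_{bethe}(x_i)+H_i\le\log\sum_{x_i}Z_{bethe}(x_i)$. ∎

## 5. Necessity of the Conditions

Our results restrict the graph or the potentials, and they use the Bethe weights. We now show that each choice is sharp when exactness is required over a whole class of models.

To describe all models built from given potentials, define a *replica* of a model as follows. Its variables are copies of the original variables, any number of each. Its factors are arbitrary unary terms and copies of the original factors. A copy of $\alpha$ is attached to one copy of each $i\in\alpha$, and repetitions are allowed.

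**Theorem 8.**

*(i) Fix a factor graph and a split. Identity (4) holds for all potentials if and only if no cycle passes through a max node.*

*(ii) Fix a model. Identity (4) holds on all its replicas, under all splits, if and only if the model is attractive. The same is true of (8).*

*(iii) Fix a pairwise graph and a split whose sum part is a forest. Then $\max_{\mathbb L}F_\rho=\Phi_{AB}$ for all attractive potentials if and only if $\rho_{ij}\ge1$ on every edge of $\partial_{AB}$.*

The proof is in Appendix B.

**Remark.** Liu and Ihler (2013) describe a tradeoff in (6): small weights favor concavity, and large weights favor integral solutions. Part (iii) shows that the Bethe weights are precisely the smallest exact ones. The necessity in (ii) uses only pure max-inference, and for rational potentials it is essentially known (Kolmogorov and Živný, 2013; Kolmogorov et al., 2015). The new content of (ii) is that sum nodes impose no further restriction.

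## 6. Conclusion and Further Directions

For admissible models, the dual of marginal MAP needs no joint distribution on the max variables. For attractive models, the fully local Bethe dual handles the maximization exactly on every graph.

Our guarantees concern global optima and the decoding of feasible points. They do not show that mixed-product belief propagation reaches a global optimum. It also remains open to characterize the individual models, as opposed to classes of models, on which (4) holds for all unary terms.

## Appendix A. Proof of Theorem 5

A function $g\ge0$ is *log-supermodular* if $g(x)g(x')\le g(x\wedge x')g(x\vee x')$. For configurations $x^1,\dots,x^k$, let $x^{(l)}$ take the $l$-th largest value in each coordinate. We use two published results.

- (Ahlswede and Daykin, 1978.) Marginals of log-supermodular functions are log-supermodular.
- (Ruozzi, 2012, Theorem 3.8.) Let $g(x^1,\dots,x^k)$ be log-supermodular and let $f_1,\dots,f_k\ge0$. If $g(x^1,\dots,x^k)\le\prod_lf_l(x^{(l)})$ everywhere, then $\sum g\le\prod_l\sum_xf_l(x)$.

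Both are usually stated for binary variables. They extend to ordered states by encoding each state by the indicators of the thresholds it exceeds, and setting all functions to zero on non-codewords. Codewords are closed under $\wedge$ and $\vee$, and the encoding commutes with sorting.

**I) Counting in covers.** A $k$-cover is specified by permutations $\pi_{\alpha i}$ of $\{1,\dots,k\}$, one for each $\alpha$ and $i\in\alpha$. Its variables are $(i,l)$. Its factor $(\alpha,l)$ has potential $\theta_\alpha$ and reads the variables $(i,\pi_{\alpha i}(l))$, $i\in\alpha$. Copies keep their sum or max status and their order, so the cover is attractive. Let $Q^\pi(y)$ be its marginal MAP objective at $y\in\mathcal X_B^k$. Write $Q^\pi[x_B]$ when every copy of each $i\in B$ is in state $x_i$.

The *type* of a sequence is its empirical distribution. The number $N(\mu)$ of sequences of length $k$ and type $\mu$ satisfies $\log N(\mu)=kH(\mu)+O(\log k)$. Here and below, constants depend only on the original model. Let $\mathbb L_k$ be the set of points of $\mathbb L$ whose entries are multiples of $1/k$. Its size is polynomial in $k$.

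Fix $y$ and the permutations $\pi_{\alpha i}$ with $i\in B$. Let $\nu_\alpha$ be the type of the sequence in $\mathcal X_{\alpha_B}$ read by the $k$ copies of $\alpha$. Choose the other permutations independently and uniformly. The following is a conditional version of the count of Vontobel (2013):
$$\begin{aligned}\mathbb E_\pi e^{Q^\pi(y)}&=\sum_\tau e^{k\langle\theta,\tau\rangle}\prod_{i\in A}N(\tau_i)\prod_\alpha\frac{N(\tau_\alpha)}{N(\tau_{\alpha_B})\prod_{i\in\alpha_A}N(\tau_i)}\\&=\sum_\tau e^{kF_{bethe}(\tau)+O(\log k)},\end{aligned}\tag{9}$$
where the sums range over $\tau\in\mathbb L_k$ with $\tau_{\alpha_B}=\nu_\alpha$ for all $\alpha$.

To verify (9), note that $\prod_{i\in A}N(\tau_i)$ assignments to the sum copies have types $\tau_i$. For each such assignment, the sequences read at the pairs $(\alpha,i)$, $i\in\alpha_A$, are independent and uniform among sequences of their types. Finally, the fixed sequence at $\alpha_B$ has exactly $N(\tau_\alpha)/N(\tau_{\alpha_B})$ completions of joint type $\tau_\alpha$.

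Given $\tau\in\mathbb L_k$, we can choose $y$ with types $\tau_i$, and then permutations at the max nodes so that $\nu_\alpha=\tau_{\alpha_B}$ for all $\alpha$. Keeping one term of (9), we find a cover with
$$Q^\pi(y)\ge kF_{bethe}(\tau)-O(\log k).\tag{10}$$
If instead all copies are in state $x_B$, every $\tau$ in (9) has $F_{bethe}(\tau)\le Q_{bethe}(x_B)$. For a uniformly random cover, Jensen's inequality then gives
$$\mathbb E_\pi Q^\pi[x_B]\le kQ_{bethe}(x_B)+O(\log k).\tag{11}$$

**II) The weaker bound.** Take $\tau,\pi,y$ as in (10). Let $g$ be the unnormalized weight of the cover as a function of the sum copies, with $y$ fixed. It is log-supermodular. Put $f_l(x_A)=e^{\theta(x_A,y^{(l)})}$.

Apply (1), with threshold rounding, to the type read by the copies of each factor. This gives $g(x^1,\dots,x^k)\le\prod_lf_l(x^{(l)})$. By Ruozzi's theorem,
$$Q^\pi(y)\le\sum_{l=1}^kQ(y^{(l)})=k\,\mathbb E_UQ(\hat x_B).$$
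For rational $\tau$, combine this with (10) and let $k\to\infty$ through multiples of a common denominator. We obtain
$$F_{bethe}(\tau)\le\mathbb E_UQ(\hat x_B).\tag{12}$$
Both sides are continuous in $\tau$, and rational points are dense in the rational polytope $\mathbb L$. So (12) holds for all $\tau\in\mathbb L$ and all attractive models.

**III) Applying the bound to a cover.** Take any $\tau\in\mathbb L$ and any $k$-cover. Give each copy of a variable or factor the marginal of its original. This point is locally consistent on the cover and has free energy $kF_{bethe}(\tau)$. Threshold rounding gives all copies of a max node the same state. Thus (12), applied to the cover, says
$$kF_{bethe}(\tau)\le\mathbb E_UQ^\pi[\hat x_B].\tag{13}$$
Average over a uniformly random cover, use (11), divide by $k$ and let $k\to\infty$. This proves the first inequality in (7).

The second inequality follows from $Q_{bethe}\le Q$, which is (12) for deterministic max nodes and is Ruozzi's bound. Since $Q_{bethe}(x_B)\le\Phi_{bethe}$ by definition, (8) follows.

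For part (ii), taking deterministic max nodes in (13) gives $kQ_{bethe}(x_B)\le Q^\pi[x_B]$. Together with (11), this shows
$$Q_{bethe}(x_B)=\lim_{k\to\infty}\frac1k\,\mathbb E_\pi Q^\pi[x_B].$$
Each $Q^\pi[\cdot]$ is supermodular by the Ahlswede–Daykin theorem. Averages and limits preserve supermodularity. ∎

## Appendix B. Proof of Theorem 8

**(i)** Suppose no cycle meets $B$. Group the factors by the connected components of the sum part. A max node in two factors of one group would close a cycle, so every group is simple. For the same reason, the incidence graph between groups and max nodes is a forest. Taking the groups in breadth-first order shows that the model is admissible, and Theorem 1 applies.

Conversely, let $v_0,\alpha_1,v_1,\dots,\alpha_m,v_m$ be a cycle with $v_0=v_m=b\in B$. Name two states of each variable $0$ and $1$, and put $s_i=\mathbf 1(x_i\ne0)$. Set
$$\theta_{\alpha_t}=-\beta\,\mathbf 1(s_{v_{t-1}}\ne s_{v_t})\quad(t<m),\qquad\theta_{\alpha_m}=-\beta\,\mathbf 1(s_{v_{m-1}}=s_b),$$
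with $\beta>0$, and set all other potentials to zero. Every configuration pays at least $\beta$, so $\Phi_{AB}\le\log|\mathcal X_A|-\beta$.

Let the variables on the cycle equal one fair bit $\xi$, and let all others equal $0$. Inside $\alpha_m$ alone, replace $x_b$ by $1-\xi$. The resulting marginals form a point of $\mathbb L_A$ with $\langle\theta,\tau\rangle=0$. Hence $\Phi_{loc}\ge-|\mathcal I|\log2$, and (4) fails for large $\beta$.

**(ii)** Replicas of an attractive model are attractive, so Theorems 1 and 5 give sufficiency. For necessity, take $A=\emptyset$. Either identity then says that $\max_{\mathbb L}\langle\theta,\tau\rangle=\max_x\theta(x)$ on every replica.

Create a copy $w=(i,\{a,b\})$ of variable $i$ for every $a,b\in\mathcal X_i$, allowing $a=b$. Let $\mu_w$ be uniform on $\{a,b\}$. For every $\alpha$ and $u,u'\in\mathcal X_\alpha$, attach a copy $c$ of $\alpha$ to the variables $(i,\{u_i,u_i'\})$, and let $\sigma_c$ be uniform on $\{u,u'\}$. These marginals are locally consistent.

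We claim that some random assignment $r=(r_w)$ satisfies
$$\Pr[r_w=a]\ge\mu_w(a)\quad\text{for all }w,a,\qquad\mathbb E\,\theta_c(r)\ge\mathbb E_{\sigma_c}\theta_c\quad\text{for all }c.\tag{14}$$
Otherwise, by the minimax theorem, some nonnegative combination of these inequalities is strictly violated by every deterministic $r$. After perturbing and scaling, its coefficients are integers. Use them as unary terms and factor multiplicities. This defines a replica whose linear program exceeds its maximum, a contradiction. So (14) holds, and in particular $r_w$ has law $\mu_w$.

Fix a factor $\alpha$, distinct $i,j\in\alpha$, and states $z$ of its other variables. For $a\ne b$ in $\mathcal X_i$ and $a'\ne b'$ in $\mathcal X_j$, put
$$D=\theta_\alpha(a,a',z)+\theta_\alpha(b,b',z)-\theta_\alpha(a,b',z)-\theta_\alpha(b,a',z).$$
Consider the copy $c$ given by $u=(a,a',z)$ and $u'=(b,b',z)$. The marginals of $r$ are uniform, so the outcomes $(a,b')$ and $(b,a')$ have a common probability $t$, and $\mathbb E\,\theta_c(r)=\mathbb E_{\sigma_c}\theta_c-tD$. Thus $D>0$ forces $t=0$.

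Fix an outcome $r$ of positive probability, and write $a\to b$ if $r_{(i,\{a,b\})}=b$. This defines a tournament on each $\mathcal X_i$. If $a\to b$ and $a'\to b'$, then $D\ge0$. Otherwise, exchanging $a'$ and $b'$ would make $D$ positive and exclude the observed outcome $(b,b')$.

Hence, for $a'\to b'$, the function $x\mapsto\theta_\alpha(x,b',z)-\theta_\alpha(x,a',z)$ is nondecreasing along arcs, and so is constant on strongly connected components. It follows that $D=0$ whenever $a$ and $b$ lie in one component. By symmetry, the same holds whenever $a'$ and $b'$ do.

Order the components of each tournament along its arcs, and order the states within a component arbitrarily. Then $D\ge0$ whenever $a<b$ and $a'<b'$. On a product of chains, this condition is equivalent to supermodularity (Topkis, 1978). The model is therefore attractive.

**(iii)** If all $\rho_{ij}\ge1$, then $F_\rho\le F_{bethe}$, with equality when the max nodes are deterministic. The marginals of $p$ clamped at a solution have value $\Phi_{AB}$. With Corollary 4, this gives $\Phi_{AB}\le\max F_\rho\le\Phi_{bethe}=\Phi_{AB}$.

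Suppose instead that $\rho_{ab}<1$ on an edge with $a\in A$ and $b\in B$. Number the states by consecutive integers, and let the only nonzero potential be the supermodular function
$$\theta_{ab}(x_a,x_b)=x_ax_b-\log\sum_{s\in\mathcal X_a}e^{sx_b}.$$
Then $Q$ is constant and equal to $\log|\mathcal X_{A\setminus\{a\}}|$. At the marginals $\tau$ of $p$ we have $\langle\theta,\tau\rangle=-H(x_a\mid x_b)$ and $I_{ab}>0$, and all other mutual informations vanish. Hence
$$F_\rho(\tau)=\Phi_{AB}+(1-\rho_{ab})I_{ab}>\Phi_{AB}.\qquad∎$$
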